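# Dense Subdifferentiability without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachir, Daniilidis and Penot proved that a real-valued lower semicontinuous function on a Banach space $X$ is convex whenever its Fenchel–Moreau subdifferential has a dense domain. They asked whether the value $+\infty$ may be allowed. We show that the answer is negative in every infinite-dimensional Banach space. We then determine the spaces in which two other assumptions can replace finiteness. Finiteness on a set that is not Haar null suffices if, and only if, $X$ is a Grothendieck space. Evenness suffices if, and only if, $X$ has no infinite-dimensional separable quotient. Our counterexamples are not quasiconvex, and Rockafellar's integration of their subdifferential does not return their closed convex hull.

**Mathematics Subject Classifications (2020):** Primary: 49J52; Secondary: 46B20, 47H05.

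**Key words:** Fenchel–Moreau subdifferential, integration, Grothendieck space, Haar null set, separable quotient.

## 1. Introduction

A function $f$ on a Banach space $X$ is convex if its Fenchel–Moreau subdifferential

$$\partial f(x)=\{x^*\in X^*: f(y)\geqslant f(x)+x^*(y-x),\ \forall y\in X\} \tag{1}$$

is nonempty at every point. For a lower semicontinuous function, a dense set of such points is often enough. Bachir, Daniilidis and Penot [3] established this in three cases: when $f$ is finite everywhere (Proposition 3.1), when $X$ is finite-dimensional (Corollary 3.2), and when $\partial f$ has a locally bounded selection (Corollary 3.4). They asked whether the finiteness assumption can be dropped. They also suggested that a large domain of $\partial f$ should help Rockafellar's integration procedure [20] to recover the closed convex hull $f^{**}$. Later results on this recovery [4, 7, 8] concern epi-pointed functions, for which it is the domain of the conjugate that is large. We know of no answer in the literature to the question of [3].

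One counterexample is easy to give. On $\ell_2$, let

$$f(x)=\max\{\|x\|_1,\ 1-\|x\|_2\}.$$

This lower semicontinuous function is subdifferentiable at every finitely supported $x$ with $\|x\|_1\geqslant1$, and such points are dense. Yet $f(0)=1$ and $f(\pm e_1/2)=1/2$.

The example depends on a lower semicontinuous seminorm with a dense proper domain. By a theorem of Saxon and Wilansky [22], such a seminorm exists exactly when $X$ has an infinite-dimensional separable quotient. According to a recent preprint [17] (see also [1]), under the continuum hypothesis some infinite-dimensional Banach spaces have no such quotient. One might therefore expect the question of [3] to have a positive answer in those spaces.

We show that it does not, and we measure how far the finiteness assumption can be relaxed. Consider the statement that every lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}(\partial f)$ dense is convex. We prove the following, with no additional set-theoretic axiom.

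* The statement holds if, and only if, $X$ is finite-dimensional (Theorem 3.3).
* It holds for the functions whose domain is not Haar null if, and only if, $X$ is a Grothendieck space (Theorem 4.2).
* It holds for the even functions if, and only if, $X$ has no infinite-dimensional separable quotient (Theorem 5.2).

These equivalences remain true if the conclusion is weakened to quasiconvexity, or to the recovery of $f^{**}$ by integration.

In Section 2 we reduce the problem to a condition on sequences of linear functionals. In Section 3 we verify this condition in every infinite-dimensional space, through a one-sided strengthening of the Josefson–Nissenzweig theorem [13, 16]. The cone used there for non-Grothendieck spaces is closely related to the cones by which Polyrakis and Xanthos [18] characterized such spaces.

Section 4 deals with Haar null sets. Its antecedents are the theorems of Matoušková and Stegall [15] and Matoušková [14], by which a separable Banach space is reflexive exactly when all its closed convex sets with empty interior are Haar null; see also [9, 19]. For separable reflexive spaces, the positive half of Theorem 4.2 can be deduced from [14]. Our theorem needs no separability, and its positive half also covers nonreflexive spaces such as $\ell_\infty$. Even functions are treated in Section 5.

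In the sequel $X$ is a real Banach space, functions take values in $\mathbb R\cup\{+\infty\}$, and l.s.c. means lower semicontinuous. We write $\operatorname{dom}(f)$ for the set where $f$ is finite, and set $\partial f(x)=\emptyset$ outside it. A *separable quotient* is always understood to be infinite-dimensional. The space $X$ is a *Grothendieck space* if every weak\* null sequence in $X^*$ is weakly null. Reflexive spaces, $\ell_\infty$ and $L^\infty[0,1]$ have this property, while separable nonreflexive spaces do not.

We use two classical facts about a proper l.s.c. convex function $h$. It is locally Lipschitz on the interior of its domain, and $\operatorname{dom}(\partial h)$ is dense in $\operatorname{dom}(h)$ [5]. We also recall that a weak\* null sequence is bounded, and therefore tends to zero uniformly on compact sets.

## 2. Domains of Densely Subdifferentiable Functions

In this section we identify the dense sets that can take the place of $X$ in the assumption $\operatorname{dom}(f)=X$. Note first that (1) gives

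$$\partial f(x)\neq\emptyset\ \Longrightarrow\ f(x)=f^{**}(x)\ \text{ and }\ \partial f(x)=\partial f^{**}(x). \tag{2}$$

For $T=\partial f$ and a base point $x_0\in\operatorname{dom}(T)$, Rockafellar's antiderivative is

$$f_T(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}x_i^*(x_{i+1}-x_i)+x_n^*(x-x_n)\Big\}, \tag{3}$$

where $n\geqslant0$, $x_1,\dots,x_n\in\operatorname{dom}(T)$ and $x_i^*\in T(x_i)$ for $0\leqslant i\leqslant n$. If $f$ is l.s.c. and convex, then $f_T=f=f^{**}$ [20]. For any $f$ we have $f_T(x_0)=f^{**}(x_0)$, so a discrepancy between $f_T$ and $f^{**}$ cannot be removed by adding a constant.

**DEFINITION 2.1.** A function $f$ is *densely subdifferentiable* if it is l.s.c. and $\operatorname{dom}(\partial f)$ is dense in $X$. It is *exceptional* if, in addition, it is not quasiconvex and $f_T\neq f^{**}$ for $T=\partial f$ and every base point.

All our exceptional functions come from the following lemma.

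**LEMMA 2.2.** *Let $h$ be a proper l.s.c. convex function and $p:X\to\mathbb R$ a continuous convex function, with $h(z)<p(z)$ for some $z$. Let $e\in X$ and $e^*\in X^*$ satisfy $e^*(e)=1$, and suppose that $h$ and $p$ are constant on every line parallel to $e$. For $0<\lambda<1$ set*

$$k(x)=p(x)+\exp(-e^*(x)^2),\qquad f_\lambda=\max\{h,\ (1-\lambda)h+\lambda k\}. \tag{4}$$

*Then $f_\lambda$ is l.s.c., $\operatorname{dom}(f_\lambda)=\operatorname{dom}(h)$, and $\operatorname{dom}(\partial f_\lambda)$ contains*

$$D=\{x\in\operatorname{dom}(\partial h): h(x)\geqslant p(x)+1\}. \tag{5}$$

*If $D$ is dense, then $f_\lambda$ is exceptional.*

*Proof.* The first two assertions are clear. Let

$$g_\lambda=\max\{h,\ (1-\lambda)h+\lambda p\}.$$

This is a l.s.c. convex minorant of $f_\lambda$, so $g_\lambda\leqslant f_\lambda^{**}$. On the other hand,

$$f_\lambda^{**}(x)\leqslant\tfrac12 f_\lambda(x+te)+\tfrac12 f_\lambda(x-te),$$

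and the right side tends to $g_\lambda(x)$ as $t\to\infty$. Hence $f_\lambda^{**}=g_\lambda$.

We claim that

$$\partial f_\lambda(x)=\begin{cases}\partial h(x)&\text{if }h(x)\geqslant k(x),\\ \emptyset&\text{if }h(x)<k(x).\end{cases} \tag{6}$$

If $h(x)=+\infty$, both sides are empty. If $h(x)<k(x)$, then $f_\lambda(x)$ is strictly larger than both terms defining $g_\lambda(x)$, and (2) gives $\partial f_\lambda(x)=\emptyset$.

Suppose that $k(x)\leqslant h(x)<+\infty$. Since $f_\lambda\geqslant h$ with equality at $x$, we have $\partial h(x)\subseteq\partial f_\lambda(x)$. Moreover, $x$ lies in the open set $\{h>p\}$, where the convex functions $g_\lambda$ and $h$ agree. By (2), $\partial f_\lambda(x)\subseteq\partial g_\lambda(x)=\partial h(x)$. This proves (6). Since $k\leqslant p+1$, it follows that $D\subseteq\operatorname{dom}(\partial f_\lambda)$.

On the line $z+\mathbb Re$ we have

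$$f_\lambda(x)=(1-\lambda)h(z)+\lambda p(z)+\lambda\exp(-e^*(x)^2).$$

This restriction has a strict maximum, so $f_\lambda$ is not quasiconvex.

Finally, let $f=f_\lambda$, $T=\partial f$ and $x_0\in\operatorname{dom}(T)$. By (6), $T\subseteq\partial h$ and $f(x_0)=h(x_0)$. Adding the subgradient inequalities for $h$ along any chain in (3) gives $f_T\leqslant h$. Thus $f_T(z)\leqslant h(z)<g_\lambda(z)=f^{**}(z)$. □

*Remark 2.3.* By (6), all the functions $f_\lambda$ have the same subdifferential. Their closed convex hulls agree on its domain and are pairwise different at $z$. Our examples will therefore also show that density of the domain cannot replace condition (C) in Corollary 2.8 of [3].

In other respects $f_\lambda$ is well behaved. It is weakly l.s.c., its domain is convex, and $f_\lambda+(e^*)^2$ is convex, because the second derivative of $\exp(-s^2)$ is at least $-2$.

We can now state the criterion.

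**THEOREM 2.4.** *For a dense subset $A$ of $X$, the following assertions are equivalent:*

(i) *Some densely subdifferentiable function is finite on $A$ without being finite and convex on $X$.*

(ii) *There is a sequence $(u_n^*)$ of norm-one functionals such that*

$$A\subseteq\{x\in X: u_n^*(x)\leqslant 1/n\ \text{ for all large }n\}. \tag{7}$$

(iii) *For every $\sigma$-compact set $S\subseteq X$ there is an exceptional function $f$ with $A\subseteq\operatorname{dom}(f)$ and $S\subseteq\operatorname{dom}(\partial f)$.*

*Every sequence as in* (ii) *is weak\* null.*

*Proof.* We begin with the last assertion. The function $x\mapsto\limsup_n u_n^*(x)$ is 1-Lipschitz and nonpositive on $A$, hence nonpositive on $X$. Applying this to $x$ and $-x$ gives $u_n^*(x)\to0$.

The implication (iii) ⇒ (i) is clear.

(i) ⇒ (ii). Let $f$ be as in (i) and put $g=f^{**}$. Then $g$ is proper and its domain is convex and dense. Suppose that this domain has an interior point. Then it equals $X$, and $g$ is continuous. Arguing as in [3], we approximate any $x$ by points $x_j\in\operatorname{dom}(\partial f)$ and obtain from (2)

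$$f(x)\leqslant\liminf_j f(x_j)=\lim_j g(x_j)=g(x)\leqslant f(x).$$

So $f$ is finite and convex, contrary to its choice.

Consequently each closed convex set $C_n=\{g\leqslant n\}$ has empty interior. Choose $y_n\notin C_n$ with $\|y_n\|\leqslant1/n$. By separation there is a norm-one $u_n^*$ with $u_n^*\leqslant u_n^*(y_n)\leqslant1/n$ on $C_n$ (any norm-one functional will do if $C_n$ is empty). Each point of $A$ belongs to $C_n$ for all large $n$, which gives (7).

(ii) ⇒ (iii). Write $S$ as the union of an increasing sequence of compact sets $K_j$, $j\geqslant1$. Fix $e$ and $e^*$ with $e^*(e)=1$, and put $v_n^*=u_n^*-u_n^*(e)e^*$. This sequence is weak\* null, vanishes at $e$, and satisfies $\|v_n^*\|\to1$. Choose $n_1<n_2<\cdots$ so that, with $w_j^*=v_{n_j}^*$,

$$n_j\geqslant2^j,\qquad |u_{n_j}^*(e)|\leqslant2^{-j},\qquad |w_j^*|\leqslant8^{-j}\ \text{ on }K_j. \tag{8}$$

The sequence $(2^jw_j^*)$ is unbounded in norm. By the uniform boundedness principle it is unbounded at some point $z$. Replacing $z$ by $-z$ if necessary, we may assume that the set $J=\{j:2^jw_j^*(z)\leqslant-2\}$ is infinite. Define

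$$h(x)=\sup_{j\in J}\,\big[2^{-j}+2^jw_j^*(x)\big],\qquad p(x)=-1. \tag{9}$$

Both functions are constant on lines parallel to $e$, and $h(z)\leqslant-3/2<p(z)$. So Lemma 2.2 applies, and here $D=\operatorname{dom}(\partial h)\cap\{h\geqslant0\}$.

If $x\in A$, then (7) and (8) give $2^jw_j^*(x)\leqslant1+|e^*(x)|$ for large $j$. Thus $A\subseteq\operatorname{dom}(h)$, and $\operatorname{dom}(\partial h)$ is dense in $X$.

For each $j\in J$, the supremum of $h$ on a ball of centre $x$ and radius $r>0$ is at least $2^j(w_j^*(x)+r\|w_j^*\|)$, and this quantity tends to $+\infty$. Hence the open set $\{h>0\}$ is dense. It follows that $D$ is dense.

If $x\in S$, then for large $j$ the bracket in (9) lies between $2^{-j}-4^{-j}$ and $2^{-j}+4^{-j}$. These brackets are eventually positive and tend to zero, so their supremum is positive and is attained at some $j\in J$. Then $2^jw_j^*\in\partial h(x)$, and $x\in D$. Any of the functions $f_\lambda$ now satisfies (iii). □

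*Remark 2.5.* In the proof of (i) ⇒ (ii), $\operatorname{dom}(f)$ is covered by the nowhere dense sets $C_n$. Hence, in every Banach space, a densely subdifferentiable function with nonmeagre domain is finite and convex.

## 3. Exceptional Functions in Every Infinite-Dimensional Space

To apply Theorem 2.4 we need a sequence for which the right side of (7) is dense. Given a sequence $u=(u_n^*)$ in $X^*$, consider the convex cone

$$E(u)=\{x\in X: u_n^*(x)\leqslant0\ \text{ for all large }n\}.$$

We first treat non-Grothendieck spaces, where this cone can be made very large (compare [15, 18]).

**LEMMA 3.1.** *Suppose that $X$ is not a Grothendieck space. Then there is a weak\* null sequence $u=(u_n^*)$ of norm-one functionals, all vanishing at some $e\neq0$, with the following property: for every compact $K\subseteq X$ and every $\varepsilon>0$ there is $y\in X$ with $\|y\|<\varepsilon$ and $K+y\subseteq E(u)$. In particular, $E(u)$ is dense.*

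*Proof.* Let $(v_n^*)$ be weak\* null but not weakly null, and fix $e,e^*$ with $e^*(e)=1$. After subtracting the norm null sequence $(v_n^*(e)e^*)$, we may assume that $v_n^*(e)=0$.

Along a subsequence we have $x^{**}(v_n^*)\geqslant\delta$ for some $x^{**}\in X^{**}$ and $\delta>0$. The norms of these $v_n^*$ are bounded above and bounded away from zero. Normalizing them and rescaling $x^{**}$, we obtain a weak\* null sequence $(u_n^*)$ with

$$\|u_n^*\|=1,\qquad u_n^*(e)=0,\qquad x^{**}(u_n^*)\geqslant1.$$

With $m=\|x^{**}\|$, it follows that

$$\sum_n a_n\leqslant m\Big\|\sum_n a_nu_n^*\Big\|\qquad\text{for all }a\in\ell_1\text{ with }a\geqslant0. \tag{10}$$

Define $R:X\to c_0$ by $Rx=(u_n^*(x))_n$, and order $c_0$ coordinatewise.

**CLAIM.** *If $c\in c_0$, $r>0$ and $\|c\|_\infty\leqslant r$, then $c\leqslant Rv$ for some $v\in X$ with $\|v\|\leqslant2mr$.*

*Proof.* Consider the convex set

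$$Q=\{Rv-d:\ \|v\|\leqslant mr,\ d\in c_0,\ d\geqslant0\}.$$

If $c$ were outside its closure, some $a\in\ell_1$ would satisfy $\sum a_nc_n>\sup_{q\in Q}\sum a_nq_n$. Finiteness of this supremum forces $a\geqslant0$. By (10), the supremum is then

$$mr\Big\|\sum a_nu_n^*\Big\|\geqslant r\sum a_n\geqslant\sum a_nc_n,$$

a contradiction.

Hence there is $v_1$ with $\|v_1\|\leqslant mr$ such that the positive part $c^1=(c-Rv_1)^+$ has norm at most $r/2$. Repeating the argument, we obtain $v_j$ and $c^j=(c^{j-1}-Rv_j)^+$ with $\|v_j\|\leqslant2^{1-j}mr$ and $\|c^j\|_\infty\leqslant2^{-j}r$. For every $j$,

$$c\leqslant R(v_1+\dots+v_j)+c^j.$$

So $v=\sum_jv_j$ is as required. □

Now let $K$ be compact and nonempty, and choose $r>0$ with $2mr<\varepsilon$. The numbers $\max_K|u_n^*|$ tend to zero, so they are at most $r$ from some index $N$ on. Apply the claim with $c_n=\max_K|u_n^*|$ for $n\geqslant N$ and $c_n=0$ for $n<N$. Then $u_n^*(x-v)\leqslant0$ for all $x\in K$ and $n\geqslant N$, and we take $y=-v$. □

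For Grothendieck spaces we use two known theorems. By Rosenthal's theorem [21], in a Banach space containing no copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence. By a result going back to Hagler and Johnson [11], stated as Proposition 16 in [2], $X$ has a separable quotient whenever $X^*$ contains an unconditional basic sequence.

**THEOREM 3.2.** *On every infinite-dimensional Banach space there is a sequence $u=(u_n^*)$ of norm-one functionals such that $E(u)$ is dense.*

*Proof.* By Lemma 3.1 we may assume that $X$ is a Grothendieck space. We recall the standard argument showing that $X$ then has a separable quotient.

If $X^*$ contains $\ell_1$, this follows from the second theorem just quoted. Otherwise, every bounded sequence in $X^*$ has a weakly Cauchy subsequence. Such a subsequence converges weak\*, hence weakly. By the Eberlein–Šmulian theorem $X^*$ is reflexive, and so is $X$. Take a separable infinite-dimensional closed subspace $V$ of $X^*$. The restriction map sends $X=X^{**}$ onto $V^*$, which is separable because $V$ is separable and reflexive.

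Let then $q:X\to Z$ be a bounded linear surjection onto a separable infinite-dimensional Banach space, and let $(z_j)$ be dense in $Z$. Choose $z_n^*\in Z^*$ vanishing at $z_1,\dots,z_n$, scaled so that $u_n^*=z_n^*\circ q$ has norm one. Since $q$ is open, the set $\bigcup_jq^{-1}(z_j)$ is dense in $X$. At each of its points, $u_n^*$ vanishes for all large $n$. □

This settles the question of [3] in every Banach space.

**THEOREM 3.3.** *If $X$ is finite-dimensional, every densely subdifferentiable function on $X$ is finite and convex. If $X$ is infinite-dimensional, then for every $\sigma$-compact set $S\subseteq X$ there is an exceptional function $f$ with $S\subseteq\operatorname{dom}(\partial f)$.*

*Proof.* The first statement is Corollary 3.2 of [3]. For the second, take $u$ from Theorem 3.2 and apply Theorem 2.4 with $A=E(u)$. □

*Remarks.* (1) It follows that the assumption of a locally bounded selection in Lemma 3.3 and Corollary 3.4 of [3] cannot be removed in any infinite-dimensional space. Indeed, an exceptional function is not convex, and by Remark 2.5 it is not finite everywhere.

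(2) By Theorem 2.4, any nonconvex densely subdifferentiable function produces a weak\* null sequence of norm-one functionals. So Theorem 3.3 implies the Josefson–Nissenzweig theorem, which explains why its proof calls on Banach space theory.

(3) A Radon probability measure on $X$ is carried by a $\sigma$-compact set. In infinite dimensions, an exceptional function can therefore be subdifferentiable almost everywhere for any prescribed Radon probability measure.

## 4. Domains that are not Haar Null

The last remark shows that no single Radon probability measure gives an analogue of Remark 2.5. We now take all translates of a measure into account.

A Borel set $A\subseteq X$ is *Haar null* if there is a Borel probability measure $\mu$, carried by a compact set, such that $\mu(A-y)=0$ for all $y\in X$. Subsets of such sets are also called Haar null. The notion is due to Christensen [6]; for nonseparable spaces see [12]. A set containing a translate of every compact set is clearly not Haar null.

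The next lemma is in the spirit of [9, 14, 19]. We give a direct proof, valid in any Banach space.

**LEMMA 4.1.** *If $(u_n^*)$ is a weakly null sequence of norm-one functionals, then the $F_\sigma$ set*

$$A=\{x\in X:u_n^*(x)\leqslant1/n\ \text{ for all large }n\}$$

*is Haar null.*

*Proof.* Let $\Omega$ be the closed unit ball of $X^{**}$ with its weak\* topology. The continuous functions $x^{**}\mapsto|x^{**}(u_n^*)|$ are uniformly bounded and tend to zero pointwise on the compact space $\Omega$. By dominated convergence they are weakly null in $C(\Omega)$.

Apply Mazur's theorem to the tails of this sequence. For each $j\geqslant1$ we obtain a finite set $I_j$ of integers $n\geqslant2^{j+2}$ and nonnegative weights $(a_n^j)_{n\in I_j}$ of sum one such that

$$\sum_{n\in I_j}a_n^j\,|u_n^*(x)|\leqslant4^{-j}\|x\|\qquad\text{for all }x\in X. \tag{11}$$

Choose unit vectors $x_n$ with $u_n^*(x_n)\geqslant1/2$. Let $\nu_1,\nu_2,\dots$ be independent random indices, where $\nu_j$ takes the value $n\in I_j$ with probability $a_n^j$. Put

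$$\xi=\sum_{j\geqslant1}2^{-j}x_{\nu_j}.$$

As a function of $(\nu_j)$, this is a continuous map on the compact space $\prod_jI_j$. Its law $\mu$ is therefore carried by a compact set.

Fix $y\in X$ and let $\eta_j=y+\xi-2^{-j}x_{\nu_j}$. This vector is independent of $\nu_j$ and has norm at most $\|y\|+1$. By (11),

$$\mathbb E\,|u_{\nu_j}^*(\eta_j)|\leqslant4^{-j}(\|y\|+1).$$

Hence $\sum_j2^j|u_{\nu_j}^*(\eta_j)|$ has finite expectation, and $2^ju_{\nu_j}^*(\eta_j)\to0$ almost surely. So almost surely, for all large $j$,

$$u_{\nu_j}^*(y+\xi)\geqslant2^{-j-1}-|u_{\nu_j}^*(\eta_j)|>2^{-j-2}\geqslant1/\nu_j.$$

Since $\nu_j\to\infty$, we conclude that $y+\xi\notin A$ almost surely. That is, $\mu(A-y)=0$. □

**THEOREM 4.2.** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ is a Grothendieck space.*

(ii) *Every densely subdifferentiable function whose domain is not Haar null is finite and convex.*

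(iii) *There is no exceptional function $f$ such that $\operatorname{dom}(\partial f)$ contains a translate of every compact subset of $X$.*

*Proof.* (i) ⇒ (ii). Suppose that $f$ is densely subdifferentiable without being finite and convex. Theorem 2.4, with $A=\operatorname{dom}(f)$, gives a weak\* null sequence of norm-one functionals satisfying (7). By (i) this sequence is weakly null. Lemma 4.1 then shows that $\operatorname{dom}(f)$ is Haar null.

(ii) ⇒ (iii). This follows from $\operatorname{dom}(\partial f)\subseteq\operatorname{dom}(f)$.

(iii) ⇒ (i). Suppose that $X$ is not a Grothendieck space, and take $u$ and $e$ from Lemma 3.1. We apply Lemma 2.2 with

$$h(x)=\max\Big\{0,\ \sup_n\, n\,u_n^*(x)\Big\},\qquad p(x)=1,\qquad z=0.$$

At a point of $E(u)$, the value of $h$ is attained by one of its linear minorants $0,u_1^*,2u_2^*,\dots$, so $h$ is subdifferentiable there. Thus the set $D$ in (5) contains $E(u)\cap\{h\geqslant2\}$.

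Let $K$ be compact and $\varepsilon>0$. Choose $y$ with $\|y\|<\varepsilon$ and $K+y\subseteq E(u)$. Then fix $n\geqslant8/\varepsilon$ such that $|u_n^*|\leqslant\varepsilon/4$ on $K+y$. Since $E(u)$ is dense, it contains a point $w$ with $\|w\|<\varepsilon$ and $u_n^*(w)>\varepsilon/2$.

The cone $E(u)$ is closed under addition, so it contains $K+y+w$. On this set we have $h\geqslant n\varepsilon/4\geqslant2$. Hence every compact set can be moved into $D$ by an arbitrarily small translation. Taking singletons, we see that $D$ is dense. The functions $f_\lambda$ are therefore exceptional, and (iii) fails. □

*Remark.* In Hilbert spaces, in $\ell_\infty$ and in $L^\infty[0,1]$, Proposition 3.1 of [3] thus needs finiteness only on a set that is not Haar null. In $c_0$, $\ell_1$ and $C[0,1]$, even subdifferentiability on a dense set that is not Haar null does not imply quasiconvexity.

## 5. Even Functions and Separable Quotients

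The constructions of Sections 3 and 4 are one-sided, whereas the example in the introduction is even. We now determine when an even example exists.

A dense linear subspace $E$ of $X$ is *barrelled* exactly when every sequence in $X^*$ that is pointwise bounded on $E$ is bounded in norm.

**PROPOSITION 5.1.** *Let $E$ be a dense linear subspace of $X$.*

(i) *Suppose that $E$ is barrelled. If $f$ is densely subdifferentiable and the linear span of $\operatorname{dom}(f)\cap(-\operatorname{dom}(f))$ contains $E$, then $f$ is finite and convex.*

(ii) *If $E$ is not barrelled, there is an even exceptional function $f$ with $E\subseteq\operatorname{dom}(\partial f)$.*

*Proof.* (i) Otherwise Theorem 2.4 gives norm-one functionals satisfying (7) with $A=\operatorname{dom}(f)$. The sequence $(nu_n^*)$ is then pointwise bounded on $A\cap(-A)$, hence on $E$. It is not bounded in norm, a contradiction.

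(ii) Let $(v_n^*)$ be pointwise bounded on $E$ and unbounded in norm. Fix $e\in E$ and $e^*\in X^*$ with $e^*(e)=1$. After subtracting the bounded sequence $(v_n^*(e)e^*)$, we may assume that $v_n^*(e)=0$.

By the uniform boundedness principle, we may pass to a subsequence and find $z_0\in X$ with $|v_n^*(z_0)|\geqslant4^n$ for all $n\geqslant1$. The functionals $w_n^*=v_n^*/v_n^*(z_0)$ satisfy

$$w_n^*(z_0)=1,\qquad w_n^*(e)=0,\qquad w_n^*(x)=O(4^{-n})\ \text{ for each }x\in E. \tag{12}$$

Define

$$h(x)=\sup_{n\geqslant1}\big|(1+2^{-n})w_1^*(x)-w_n^*(x)\big|,\qquad p(x)=|w_1^*(x)|-1. \tag{13}$$

These functions are even and constant on lines parallel to $e$, and $h(4z_0)=2<3=p(4z_0)$. So Lemma 2.2 applies, and the functions $f_\lambda$ are even.

Let $x\in E$. By (12), the terms of the supremum in (13) converge to $|w_1^*(x)|$. They are also at least $|w_1^*(x)|$ for large $n$. This is trivial if $w_1^*(x)=0$, and otherwise it holds because $2^{-n}|w_1^*(x)|$ eventually exceeds $|w_n^*(x)|$.

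The supremum is therefore attained, and $h(x)\geqslant p(x)+1$. The term attaining it defines a continuous convex minorant of $h$ that agrees with $h$ at $x$, so $\partial h(x)\neq\emptyset$. Thus $E\subseteq D$, and Lemma 2.2 completes the proof. □

The theorem of Saxon and Wilansky [22] (see also [10]) states that a Banach space has a separable quotient if, and only if, it has a dense linear subspace that is not barrelled. It leads to our last characterization.

**THEOREM 5.2.** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ has no infinite-dimensional separable quotient.*

(ii) *Every even densely subdifferentiable function on $X$ is finite and convex.*

(iii) *No even exceptional function is subdifferentiable at every point of a dense linear subspace of $X$.*

*Proof.* Assume (i), and let $f$ be even and densely subdifferentiable. The span of the symmetric set $\operatorname{dom}(f)$ is dense, hence barrelled. Proposition 5.1(i) gives (ii). The implication (ii) ⇒ (iii) is clear. If (i) fails, then $X$ has a dense subspace that is not barrelled, and (iii) fails by Proposition 5.1(ii). □

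*Remark.* According to the preprint [17], the continuum hypothesis yields an infinite-dimensional real Banach space with no separable quotient, while no such space exists if the continuum is real-valued measurable. Given these results, Theorem 5.2 shows that the existence of an *even* exceptional function on every infinite-dimensional Banach space is independent of ZFC, relative to the consistency of a measurable cardinal. None of our proofs depends on [17].

**QUESTION.** Is there an infinite-dimensional Banach space on which every densely subdifferentiable function whose domain spans the space is convex? Such a space must be a Grothendieck space by Theorem 4.2, since a set containing a translate of every pair $\{0,x\}$ spans $X$. It cannot be $\ell_2$, as one sees by applying Theorem 2.4 to $A=\{x\in\ell_2:x_n\leqslant0\text{ for all large }n\}$.
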